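\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\setcitestyle{round}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\un}{\underline}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gu}{{\underline{g}}}
\newcommand{\hu}{{\underline{h}}}
\newcommand{\mm}{{\underline{m}}}
\newcommand{\ru}{{\underline{r}}}
\newcommand{\su}{{\underline{s}}}
\newcommand{\tu}{{\underline{t}}}
\newcommand{\uu}{{\underline{u}}}
\newcommand{\zero}{{\underline{0}}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
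\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the bias bound for corrected sample covariances of lattice processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Centering a stationary random field at its sample mean biases its sample covariances. For rectangular grids in $\Z^2$, Fioravanti and Jentsch (2026) remove most of this bias by inverting a block of a known weight matrix. Their main theorem gives the remaining bias exactly and bounds it by the $\ell^1$-norm of the omitted covariances divided by $N-M$, where $N$ is the number of sites and $M$ the number of retained lags.

We give a short, self-contained proof of this theorem, with the same constant and in every dimension. It rests on one inequality between overlap proportions of the grid. This inequality is preserved under Cartesian products, so no case analysis is needed. A separate short argument shows that the block is invertible for every admissible cutoff, as Fioravanti and Jentsch conjectured.
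\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The covariance function of a spatial process determines how observations are weighted in prediction and how uncertain their averages are. On a regular lattice, it can be estimated without a parametric model by averaging products of observations at a given lag. If the mean is known, dividing by the number of available pairs makes this estimator unbiased \citep{guyon}. If the sample mean is used instead, the expectation at each lag involves the covariances at all other lags, and the distortion can be large on small or strongly dependent grids.

This distortion is linear and its coefficients are known, so it can be undone by solving a linear system on a window of lags. The idea is due to \citet{vy} for univariate time series, and \citet{li} treats the multivariate case. \citet{nobach} and \citet{dkn} develop it for weighted and incomplete records, writing the coefficients as overlap counts of shifted observation patterns. \citet{fj}, abbreviated FJ below, construct the correction for rectangular grids in $\Z^2$. Their main result (FJ, Theorem~3.1) is an exact formula and a finite-sample bound for the bias of the corrected estimator.

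The proof in FJ, which is the only one we know, has three stages. First, a counting lemma and three changes of summation variables produce a weight matrix $\bW$, assembled from Kronecker products. Second, every entry of $\bI-\bW$ is shown to be at most $1/N$ in modulus, where $N$ is the sample size. This is the delicate stage. It distinguishes cases according to which of two counting factors is small on each axis, and the mixed case needs a further polynomial inequality. Third, a Neumann series bounds the inverse of a block of $\bW$.

Our main simplification concerns the second stage. Each entry of $N(\bI-\bW)$ has the form $x+y-z$ for three proportions $x,y,z\in[0,1]$, and we observe that $xy\le z$. This inequality multiplies over the axes, so it only has to be checked on an interval, where it takes one line. It gives
\[
-1\le x+y-z\le 1-(1-x)(1-y)\le 1
\]
in every dimension at once. In terms of these proportions, the first stage is a single covariance computation. The third stage can be dropped, because the bound follows directly from the equation that the bias satisfies.

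Section~\ref{sec:bias} gives the exact bias of the sample covariances and the product inequality. Section~\ref{sec:main} states the main theorem and then settles the invertibility conjecture of FJ. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix, whose first three parts form the complete proof of the main theorem. They use no result from the literature.

\section{The exact bias in terms of overlap proportions}\label{sec:bias}

We first fix the notation, then compute the bias weights, and finally bound them.

\subsection{Setup and notation}

Let $\mathbf X=\{X_\tu,\ \tu\in\Z^d\}$ be a real-valued process, where $d\ge1$. The setting of FJ is $d=2$.

\begin{assumption}[Weak stationarity]\label{ass:stat}
The process has finite second moments, a constant mean $\mu$, and covariances $\Cov(X_{\tu+\hu},X_\tu)=C(\hu)$ that do not depend on $\tu$.
\end{assumption}

The process is observed on $G=\prod_{i=1}^d\{1,\dots,n_i\}$, which has $N=n_1\cdots n_d$ sites. The differences of two sites form the lag set $H=\{\hu\in\Z^d:|h_i|\le n_i-1\text{ for all }i\}$. For $\hu\in H$, put
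\[
G(\hu):=\{\tu\in G:\tu+\hu\in G\},\qquad N_\hu:=|G(\hu)|=\prod_{i=1}^d(n_i-|h_i|).
\]
Note that $G(\zero)=G$ and $G(\hu)+\hu=G(-\hu)$. With $\Xbar=N^{-1}\sum_{\tu\in G}X_\tu$, the sample covariances are
\begin{equation}\label{eq:Chat}
\widehat C(\hu):=\frac1{N_\hu}\sum_{\tu\in G(\hu)}(X_{\tu+\hu}-\Xbar)(X_\tu-\Xbar),\qquad \hu\in H.
\end{equation}
Vectors and matrices are indexed directly by lags. In particular, $\un C=(C(\hu))_{\hu\in H}$ and $\widehat{\un C}=(\widehat C(\hu))_{\hu\in H}$.

\subsection{Joint bias of the sample covariances}

For $\hu,\ru\in H$, we define the \emph{overlap proportion}
\begin{equation}\label{eq:p}
p_\ru(\hu):=\frac{|G(\hu)\cap G(\ru)|}{|G(\hu)|}
=\prod_{i=1}^d\frac{\bigl(n_i-\max(|r_i|,|h_i|,|r_i-h_i|)\bigr)^+}{n_i-|h_i|}\ \in[0,1],
\end{equation}
where $x^+=\max(x,0)$. For the second equality, note that the maximum is the diameter of $\{0,h_i,r_i\}$, and that a set of integers with diameter $k$ has $(n_i-k)^+$ translates inside $\{1,\dots,n_i\}$. The \emph{weight matrix} is
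\begin{equation}\label{eq:K}
\bW:=\bI-\bK,\qquad \bK_{\hu,\ru}:=\frac{p_\ru(\hu)+p_\ru(-\hu)-p_\ru(\zero)}{N},\qquad \hu,\ru\in H.
\end{equation}

\begin{theorem}[Joint mean of the sample covariances]\label{thm:mean}
Under Assumption~\ref{ass:stat}, we have $\E(\widehat{\un C})=\bW\un C$.
\end{theorem}

The next remark confirms that $\bW$ is the matrix used by FJ. The proofs do not depend on it.

\begin{remark}[On the notation of FJ]\label{rem:dictionary}
Let $d=2$ and $\nu_n(r,h)=(n-\max(|r|,|h|,|r+h|))^+$. FJ work with
\[
\bW^*_{\un n}=\bI-\mathbf A_2^*\otimes\mathbf A_1^*-\mathbf B_2^*\otimes\mathbf B_1^*+\mathbf D_2^*\otimes\mathbf D_1^*,
\qquad
[\mathbf A_i^*]_{h_i,r_i}=\frac{\nu_{n_i}(r_i,h_i)}{n_i(n_i-|h_i|)},
\]
where $\mathbf B_i^*$ and $\mathbf D_i^*$ are obtained by replacing $h_i$ in the fraction by $-h_i$ and by $0$. By \eqref{eq:p}, the three Kronecker products have $(\hu,\ru)$ entries $p_\ru(-\hu)/N$, $p_\ru(\hu)/N$ and $p_\ru(\zero)/N$. Hence $\bW^*_{\un n}=\bW$, and Theorem~\ref{thm:mean} is the bias formula of their Theorems~2.1 and~2.2.
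\end{remark}

\subsection{A product inequality for the bias weights}

The following lemma is the only place where we need $G$ to be a box.

\begin{lemma}[Product inequality]\label{lem:product}
For all $\hu,\ru\in H$, we have
\begin{equation}\label{eq:product}
p_\ru(\hu)\,p_\ru(-\hu)\le p_\ru(\zero).
\end{equation}
Consequently, $|\bK_{\hu,\ru}|\le 1/N$.
\end{lemma}

\begin{remark}[On Lemma~\ref{lem:product}]\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $d=2$, the bound $1/N$ is due to FJ (Appendix~B). Their proof contains the one-axis estimate $\min\{p_r(h),p_r(-h)\}\le p_r(0)$, which we also prove and use. The minimum may be attained at different signs on different axes, and this is what leads to their case analysis. Our new step is to weaken the minimum to a product.
\item Together with Theorem~\ref{thm:mean}, the lemma gives $\|\E(\widehat{\un C})-\un C\|_\infty\le\|\un C\|_1/N$, which is the bound in Theorem~2.2 of FJ.
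\item Some condition on the set of sites is necessary. For $G=\{1,2,3,4,6\}\subset\Z$ and $h=r=1$, the three proportions are $1$, $2/3$ and $3/5$, so that $N\bK_{1,1}=16/15$.
\end{enumerate}
\end{remark}

\section{The bias of the corrected estimator}\label{sec:main}

We now restrict the linear system of Theorem~\ref{thm:mean} to a window of lags and study its solution.

\subsection{Bias correction on a window of lags}

A cutoff $\mm\in\Z^d$ is \emph{admissible} if $0\le m_i\le n_i-2$ for all $i$. It selects the window
\[
\Lambda:=\{\hu\in H:|h_i|\le m_i\text{ for all }i\},\qquad M:=|\Lambda|=\prod_{i=1}^d(2m_i+1).
\]
Let $\un C_\mm$ and $\widehat{\un C}_\mm$ be the restrictions of $\un C$ and $\widehat{\un C}$ to $\Lambda$, and let $\un C^c_\mm$ be the restriction of $\un C$ to $H\setminus\Lambda$. Write $\bW_\mm$ for the $\Lambda\times\Lambda$ block of $\bW$ and $\bW^c_\mm$ for its $\Lambda\times(H\setminus\Lambda)$ block. FJ call these the reduced weight matrix and the leakage matrix. With the same notation for the blocks of $\bK$, we have
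\begin{equation}\label{eq:blocks}
\bW_\mm=\bI-\bK_\mm,\qquad \bW^c_\mm=-\bK^c_\mm.
\end{equation}
The bias-corrected estimator is $\widehat{\un C}^*_\mm:=\bW_\mm^{-1}\widehat{\un C}_\mm$. For $d=2$, the following statement is Theorem~3.1 of FJ.

\begin{theorem}[Bias of the corrected estimator]\label{thm:main}
Let Assumption~\ref{ass:stat} hold, and let $\mm$ be an admissible cutoff for which $\bW_\mm$ is invertible. Then
\begin{equation}\label{eq:formula}
\un b^*_\mm:=\E(\widehat{\un C}^*_\mm)-\un C_\mm=\bW_\mm^{-1}\bW^c_\mm\,\un C^c_\mm.
\end{equation}
If in addition $M<N$, then
\begin{equation}\label{eq:bound}
\|\un b^*_\mm\|_\infty\le\frac{\|\un C^c_\mm\|_1}{N-M}.
\end{equation}
\end{theorem}

\subsection{On invertibility for all admissible cutoffs}

FJ prove that $\bW_\mm$ is invertible if $M<N$, and that $\operatorname{rank}(\bW)\le|H|-1$. On the basis of numerical evidence that $\bK_\mm$ has spectral radius below one, they conjecture invertibility for every admissible cutoff (FJ, Remark~3.2(ii)). For $d=1$, this range of cutoffs is stated, without a proof, by \citet{nobach}, who reports agreement with \citet{vy}. The next result proves the conjecture, so the invertibility hypothesis in Theorem~\ref{thm:main} can be deleted. It is not needed to prove Theorem~\ref{thm:main} as stated.

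\begin{theorem}[Invertibility and exact rank]\label{thm:inv}
For every admissible $\mm$, all eigenvalues of $\bK_\mm$ lie in $[0,1)$, and hence $\bW_\mm$ is invertible. The null space of $\bW$ consists of the constant vectors, so $\operatorname{rank}(\bW)=|H|-1$.
\end{theorem}

\begin{remark}[On Theorem~\ref{thm:inv}]\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The proof regards centering as an orthogonal projection on a space of matrices. This viewpoint is classical in variance component estimation \citep{seely,rao,pukelsheim}; see also \citet{chen} for recent work on identifying covariances from regression residuals. We claim only its application to $\bW_\mm$.
\item The rows of $\bK$ sum to one, but the theory of stochastic matrices does not apply, because $\bK$ can have negative entries. For example, let $X_\tu=Z_{t_1+t_2}$ with independent standard normal $Z_k$, observed on the $3\times3$ grid. Then $\Xbar=(Z_2+2Z_3+3Z_4+2Z_5+Z_6)/9$, and the bias at $\hu=(2,2)$ is
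\[
-(\bK\un C)(\hu)=\E\bigl((Z_6-\Xbar)(Z_2-\Xbar)\bigr)=-\frac29+\frac{19}{81}=\frac1{81}>0,
\]
although $C\ge0$. This also shows that the statement on the sign of the bias in Remark~2.1(iv) of FJ does not hold at every lag. Their theorems do not rely on it.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The bias weights of the sample covariances on a box are combinations of three overlap proportions, and these satisfy the product inequality \eqref{eq:product}. The main theorem of FJ follows in a few lines, with its original constant and in any dimension. In addition, the corrected estimator exists for every admissible cutoff. The formula \eqref{eq:formula} therefore holds on that whole range, while the bound \eqref{eq:bound} still requires $M<N$.

\begin{thebibliography}{99}

\bibitem[Chen(2026)]{chen}
Chen, Y., 2026. Covariance identification from regression residuals. arXiv:2610.41722.

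\bibitem[Damaschke et~al.(2023)]{dkn}
Damaschke, N., K\"uhn, V., Nobach, H., 2023. Bias-free estimation of the auto- and cross-covariance and the corresponding power spectral densities from gappy data. arXiv:2304.13997.

\bibitem[Fioravanti and Jentsch(2026)]{fj}
Fioravanti, A., Jentsch, C., 2026. Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860.

\bibitem[Guyon(1982)]{guyon}
Guyon, X., 1982. Parameter estimation for a stationary process on a $d$-dimensional lattice. Biometrika 69, 95--105.

\bibitem[Li(2024)]{li}
Li, Y., 2024. Correcting the bias of the sample cross-covariance estimator. Journal of Time Series Analysis 45, 214--247.

\bibitem[Nobach(2023)]{nobach}
Nobach, H., 2023. Practical realization of Bessel's correction for a bias-free estimation of the auto-covariance and the cross-covariance functions. arXiv:2303.11047.

\bibitem[Pukelsheim(1976)]{pukelsheim}
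Pukelsheim, F., 1976. Estimating variance components in linear models. Journal of Multivariate Analysis 6, 626--629.

\bibitem[Rao(1971)]{rao}
Rao, C.R., 1971. Estimation of variance and covariance components---MINQUE theory. Journal of Multivariate Analysis 1, 257--275.

\bibitem[Seely(1970)]{seely}
Seely, J., 1970. Linear spaces and unbiased estimation---application to the mixed linear model. Annals of Mathematical Statistics 41, 1735--1748.

\bibitem[Varah(1975)]{varah}
Varah, J.M., 1975. A lower bound for the smallest singular value of a matrix. Linear Algebra and its Applications 11, 3--5.

\bibitem[Vogelsang and Yang(2016)]{vy}
Vogelsang, T.J., Yang, J., 2016. Exactly/nearly unbiased estimation of autocovariances of a univariate time series with unknown mean. Journal of Time Series Analysis 37, 723--740.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:mean}}

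For $\gu\in H$, let $\Xbar_\gu$ be the average of the observations over $G(\gu)$, so that $\Xbar_\zero=\Xbar$. Given $\tu\in G$, the sites of $G$ are exactly the points $\tu+\ru$ with $\ru\in H$ and $\tu\in G(\ru)$. Hence
\begin{equation}\label{eq:cov}
\Cov(\Xbar_\gu,\Xbar)=\frac1{NN_\gu}\sum_{\tu\in G(\gu)}\ \sum_{\ru:\,\tu\in G(\ru)}C(\ru)=\frac1N\sum_{\ru\in H}p_\ru(\gu)\,C(\ru).
\end{equation}
Subtracting a constant from $\mathbf X$ does not change \eqref{eq:Chat}, so we may take $\mu=0$. Multiplying out and using $G(\hu)+\hu=G(-\hu)$ gives
\[
\widehat C(\hu)=\frac1{N_\hu}\sum_{\tu\in G(\hu)}X_{\tu+\hu}X_\tu-\bigl(\Xbar_\hu+\Xbar_{-\hu}-\Xbar_\zero\bigr)\Xbar .
\]
By \eqref{eq:cov} and \eqref{eq:K}, its expectation is $C(\hu)-\sum_{\ru\in H}\bK_{\hu,\ru}C(\ru)$. \qed

\section{Proof of Lemma~\ref{lem:product}}

By \eqref{eq:p}, both sides of \eqref{eq:product} are products of nonnegative factors, one for each axis. It therefore suffices to prove \eqref{eq:product} for $d=1$. The claim is unchanged when $h$ is replaced by $-h$, so we may assume $rh\le0$. Then $|r-h|=|r|+|h|$, and
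\[
p_r(h)\,p_r(-h)\le p_r(h)=\Bigl(1-\frac{|r|}{n-|h|}\Bigr)^+\le1-\frac{|r|}{n}=p_r(0).
\]
Now let $d$ be arbitrary, and put $x=p_\ru(\hu)$, $y=p_\ru(-\hu)$ and $z=p_\ru(\zero)$. These numbers lie in $[0,1]$ and satisfy $xy\le z$. Thus
\[
-1\le x+y-z\le x+y-xy=1-(1-x)(1-y)\le1 .
\]
Since $N\bK_{\hu,\ru}=x+y-z$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:main}}

Take expectations in $\bW_\mm\widehat{\un C}^*_\mm=\widehat{\un C}_\mm$. By Theorem~\ref{thm:mean},
\[
\bW_\mm\bigl(\un C_\mm+\un b^*_\mm\bigr)=\bW_\mm\un C_\mm+\bW^c_\mm\un C^c_\mm .
\]
So $\bW_\mm\un b^*_\mm=\bW^c_\mm\un C^c_\mm$, which is \eqref{eq:formula}. By \eqref{eq:blocks}, the same equation reads $\un b^*_\mm=\bK_\mm\un b^*_\mm-\bK^c_\mm\un C^c_\mm$. As $\bK_\mm$ has $M$ columns, Lemma~\ref{lem:product} gives
\[
N\|\un b^*_\mm\|_\infty\le M\|\un b^*_\mm\|_\infty+\|\un C^c_\mm\|_1 .
\]
For $M<N$, this rearranges to \eqref{eq:bound}. \qed

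\medskip
\noindent The last step is the usual argument for diagonally dominant systems; compare \citet{varah}.

\section{Proof of Theorem~\ref{thm:inv}}

Let $\un v=(v(\hu))_{\hu\in H}$ be a complex vector that is \emph{even}, meaning that $v(-\hu)=v(\hu)$. Define the symmetric matrix $\bV=(v(\su-\tu))_{\su,\tu\in G}$ and the centering matrix $\bP=\bI-N^{-1}\un 1\,\un 1^\top$. Row $\tu$ and column $\tu$ of $\bV$ both have the mean
\[
a(\tu)=\frac1N\sum_{\ru:\,\tu\in G(\ru)}v(\ru).
\]
As in \eqref{eq:cov}, the average of $a$ over $G(\gu)$ is $N^{-1}\sum_\ru p_\ru(\gu)v(\ru)$. For $\tu\in G(\hu)$, we have
\[
[\bP\bV\bP]_{\tu+\hu,\tu}=v(\hu)-a(\tu+\hu)-a(\tu)+\frac1N\sum_{\uu\in G}a(\uu),
\]
and summing over $\tu$ yields
\begin{equation}\label{eq:diag}
\sum_{\tu\in G(\hu)}[\bP\bV\bP]_{\tu+\hu,\tu}=N_\hu\,(\bW\un v)(\hu).
\end{equation}
The map $\bV\mapsto\bP\bV\bP$ is an orthogonal projection for the Frobenius inner product. Multiplying \eqref{eq:diag} by the complex conjugate of $v(\hu)$ and summing over $\hu$ therefore gives
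\begin{equation}\label{eq:gram}
\sum_{\hu\in H}N_\hu\,\overline{v(\hu)}\,(\bW\un v)(\hu)=\langle\bV,\bP\bV\bP\rangle_F=\|\bP\bV\bP\|_F^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:null}
\bP\bV\bP=\mathbf 0\quad\Longleftrightarrow\quad \un v\text{ is constant on }H.
\end{equation}
Indeed, a constant $\un v$ gives $\bV\bP=\mathbf 0$. Conversely, let $\bP\bV\bP=\mathbf 0$, and let $\un z$ be the difference of the unit vectors at two sites $\su,\tu\in G$. Then $\bP\un z=\un z$, so $0=\un z^\top\bV\un z=2v(\zero)-2v(\su-\tu)$. Every lag in $H$ has the form $\su-\tu$, which proves \eqref{eq:null}.

\paragraph{Eigenvalues}
Let $\bK_\mm\un v=\lambda\un v$ with $\un v\ne\zero$ and $\lambda\in\mathbb C\setminus\{0\}$. Rows $\hu$ and $-\hu$ of $\bK$ coincide by \eqref{eq:K}, so $\un v$ is even. Extend $\un v$ by zero to $H$. The extension is not constant, because $\Lambda\ne H$, and it satisfies $(\bW\un v)(\hu)=(1-\lambda)v(\hu)$ for $\hu\in\Lambda$. Since $\sum_\hu N_\hu|v(\hu)|^2=\|\bV\|_F^2$, equations \eqref{eq:gram} and \eqref{eq:null} give
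\[
1-\lambda=\frac{\|\bP\bV\bP\|_F^2}{\|\bV\|_F^2}\in(0,1].
\]
Hence all eigenvalues of $\bK_\mm$ lie in $[0,1)$.

\paragraph{Null space}
If $\bW\un v=\zero$, then $\un v=\bK\un v$ is even, and so it is constant by \eqref{eq:gram} and \eqref{eq:null}. Conversely, a constant $\un v$ satisfies $\bW\un v=\zero$ by \eqref{eq:null} and \eqref{eq:diag}. \qed

\end{document}
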